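# Minimax Estimation Under A Reading Budget Via Block Probing

Claude

*Autonomous unpublished manuscript*

## Abstract

Block thresholding attains the risk $m^{-2\alpha/(1+2\alpha)}$ from $m$ equispaced observations, in $O(m)$ operations, over the Hall–Kerkyacharian–Picard classes. These classes consist of $\alpha$-smooth functions with singularities of smoothness $\alpha_1$ on a set of dimension $\gamma$. The result requires $\gamma<(1+2\alpha_1)/(1+2\alpha)$.

We keep the model, with $n$ equispaced observations and Gaussian noise of known level, and let the estimator choose sequentially which $m\le n$ observations to read. We determine the minimax rate for every $m\le n$ and every $\gamma<1$, with no logarithmic gap. One procedure, *BlockProbe*, attains it in $O(m)$ operations, knowing nothing about the class except an upper bound on $\alpha$. When $n\ge m^2$, the rate $m^{-2\alpha/(1+2\alpha)}$ is attainable if and only if $\gamma\le(1+2\alpha+2\alpha_1)/(1+4\alpha)$. This threshold always exceeds $1/2$ and cannot be reached by a nonsequential method. When the singularities dominate, the minimax rate of the full data is attained in sublinear time. The upper bound holds in every dimension, and the lower bound extends to higher dimensions under a condition that covers piecewise smooth images.

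**Keywords:** Minimax Estimation; Nonparametric Regression; Block Thresholding; Sequential Sampling; Spatial Adaptivity.

**AMS Subject Classification:** Primary 62G08, Secondary 62L05, 62G20.

## 1 Introduction

Suppose that the data follow the regression model

$$y(x)=f(x)+\epsilon z(x),\qquad x\in\{i2^{-S}:i=1,\dots,2^S\}^d. \tag{1}$$

There are $n=2^{Sd}$ design points, the $z(x)$ are independent $N(0,1)$, and $\epsilon>0$ is known. We also allow $n=\infty$, in which case every dyadic rational point is available. The loss is the integrated squared error on $[0,1]^d$.

For $d=1$, Hall, Kerkyacharian and Picard ([10]) introduced classes $\mathcal F$ of functions that have smoothness $\alpha$ except on $O(2^{j\gamma})$ intervals of length $2^{-j}$, where they have smoothness $\alpha_1<\alpha$. The main theorem of Cai ([5], Theorem 2) states that his *BlockShrink* estimator has risk $O(n^{-2\alpha/(1+2\alpha)})$ over $\mathcal F$ if $\gamma<(1+2\alpha_1)/(1+2\alpha)$. It is adaptive, loses no logarithmic factor, and runs in linear time.

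Later work extended block thresholding to Besov classes ([6], [7]), and Zhang ([14]) obtained exact adaptive constants there. Penalized least squares gives oracle inequalities over dyadic partitions ([9], [3]). All these methods use a sample that is fixed in advance. For such methods the bound on $\gamma$ cannot be raised, and it is severe: with jumps ($\alpha_1=0$) it tends to zero as $\alpha$ grows.

We show that the same accuracy can be had at the same cost over much larger classes. A procedure has *budget* $m\le n$ if it reads at most $m$ of the values (1). Each choice may depend on the values already read and on independent randomization. Put $\beta=d+2\alpha_1-\gamma$ and

$$\rho(m,n)=m^{-\frac{2\alpha}{d+2\alpha}}+m^{-\frac{\beta}{\gamma+2\alpha_1}}+n^{-\frac{\beta}{d+2\alpha_1}}, \tag{2}$$

where the middle term is zero if $\gamma=\alpha_1=0$. Our procedure has risk $O(\rho(m,n))$ for all $0\le\gamma<d$ and all $\alpha_1<\alpha\le D$, where $D$ is the order of the polynomials it uses. For $d=1$ this is always the minimax rate. For $d>1$ we prove this under condition (7) below. Two thresholds appear:

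$$\gamma_1=\frac{d(d+2\alpha_1)}{d+2\alpha}\quad<\quad\gamma_2=\frac{d(d+2\alpha+2\alpha_1)}{d+4\alpha}. \tag{3}$$

The first is the one in [5]. The second replaces it when the grid is fine enough, and $\gamma_2>d/2$ always. The case $m=n$, $d=1$ contains the rate and the running time of Cai's theorem. At $m=n$ the upper bound also follows from the oracle inequalities mentioned above; our contribution is the range $m<n$.

The closest earlier results concern sequential design. Korostelev ([12]) and Hall and Molchanov ([11]) treated edges of a prescribed form. Castro, Willett and Nowak ([8]) showed that sequential sampling does not improve the rate over Hölder classes. For piecewise constant functions in dimension $d\ge2$ they proved the lower bound $m^{-1/(d-1)}$. They approached it under a "cusp-free" condition, which makes the boundary visible at coarse resolution. Bull ([4]) obtained local gains under a detectability condition of a similar kind. The classes $\mathcal F$ satisfy no such condition, since their singular parts may leave no trace in coarse averages. To our knowledge the rate (2) and the threshold $\gamma_2$ are new.

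*BlockProbe* has three ingredients.

1. On a dyadic cube $Q$, fit a polynomial from a number of readings proportional to $|Q|^{1/2}$.
2. Examine the residuals in randomly chosen small blocks of $Q$, reading many blocks sparsely and a few densely. Split $Q$ if the energy of some block exceeds a threshold.
3. Repeat with geometrically more readings until the budget runs out.

The square root rule is the allocation of Neyman ([13]) for this loss. Trading the number of blocks against the effort per block is Levin's work investment strategy from property testing (see [2]). Pooling the energy of a block is the idea of [10] and [5], and the penalized search over partitions comes from [9] and [3]. The lower bound uses Assouad's method for sequential designs, as in [1].

Sections 2 and 3 contain the notation and the procedure, and Section 4 defines the classes. The results are stated in Section 5 and illustrated in Section 6. The proofs are in Section 7.

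## 2 Dyadic Partitions

Fix an integer $D\ge1$, and let $\kappa$ be the least integer with $2^\kappa\ge D$. A *polynomial* always has degree less than $D$ in each variable. For $E\subseteq[0,1]^d$, put

$$b(E)=\min_{g\text{ polynomial}}\ \sup_E|f-g|.$$

A dyadic cube $Q$ of level $j$ has side $2^{-j}$, volume $|Q|=2^{-jd}$ and $2^d$ children. A *tree* consists of the cubes produced from $[0,1]^d$ by finitely many splits, including the cubes that were split. The height $h(Q)$ of a cube of the tree is the largest number of generations from $Q$ down to a leaf. We set $h(Q)=0$ outside the tree.

A *partition* $\mathcal P$ of a cube is likewise obtained by repeated splitting. At most $4^p$ partitions have $|\mathcal P|=p$ members, because each is coded by one bit for each of fewer than $2p$ cubes.

For $0\le s\le S-1$, let $G_s$ be the set of centres of the cubes of level $s$. These are **pairwise disjoint** subsets of the design, so they carry independent noise. Write

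$$\|u\|_{Q,s}^2=\sum_{x\in G_s\cap Q}u(x)^2.$$

If $Q$ has level at most $s-\kappa$, every polynomial $g$ satisfies

$$2^{-sd}\|g\|_{Q,s}^2\asymp\int_Qg^2\asymp|Q|\sup_Qg^2, \tag{4}$$

with constants depending only on $d$ and $D$. Indeed, after rescaling $Q$, the discrete Gram matrices are positive definite and converge to the continuous one.

A partition is *$s$-admissible* if all its cubes have level at most $s-\kappa$. We then write $\Pi_{\mathcal P}$ for the least squares projection, on $G_s\cap Q$, onto the functions that are polynomial on each cube of $\mathcal P$.

## 3 The BlockProbe Procedure

We describe the procedure for $\epsilon=1$. In general, divide the data by $\epsilon$ and multiply the output by $\epsilon$. The threshold $A$ is a sufficiently large constant depending only on $d$ and $D$.

There are rounds $k=\kappa,\kappa+1,\dots,S-1$. In round $k$, put $\lambda=\lambda_k=2^{-kd}$, and assign to a cube $Q$ of level $j$

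$$s=s(j)=k+\lceil j/2\rceil,\qquad m_Q=2^{(s-j)d},\qquad\tau_Q=2^{-sd}=|Q|/m_Q.$$

Here $m_Q$ is the number of readings used for the fit on $Q$, and $\tau_Q$ is the order of its integrated variance. Note that

$$\tau_Q\le\lambda|Q|^{1/2},\qquad\tau_Q\le\lambda^2m_Q\le2^d\tau_Q. \tag{5}$$

The *terminal level* is the least $j$ for which $s(j)=S-1$ or $s(j)=j+\kappa$. The round begins by visiting $[0,1]^d$. A visited cube $Q$ of level $j$ is treated as follows.

1. If $j$ is terminal, minimize $\|y-g\|_{Q,s}^2+A|\mathcal P|$ over $s$-admissible partitions $\mathcal P$ of $Q$ and piecewise polynomials $g$ on $\mathcal P$. The minimizer $\hat g_Q$ is the estimate on $Q$, and the remaining steps are skipped.

2. Otherwise, let $\hat g_Q$ be the least squares polynomial on $G_s\cap Q$.

3. Consider all integers $l$ and $i$ with
$$0\le l\le\sqrt{m_Q},\qquad-3(l+1)\le i\le l,\qquad i\ne0,\qquad j+l+\kappa\le s+i\le S-1.$$
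For each cube $I\subseteq Q$ of level $j+l$, select the *probe* $(I,i)$ independently with probability $\min\{1,2^{-id}(l+1)^{-3}\}$. A selected probe reads $G_{s+i}\cap I$. It *fires* if some $(s+i)$-admissible partition $\mathcal P$ of $I$ satisfies
$$\|\Pi_{\mathcal P}(y-\hat g_Q)\|_{I,s+i}^2>A(|\mathcal P|+l). \tag{6}$$

4. If a probe fires, split $Q$ and visit its children. If none fires, $\hat g_Q$ is the estimate on $Q$.

Every reading is counted, including repeated ones. The procedure halts when the next reading would exceed the budget $m$, or when no round remains. The *BlockProbe* estimator $\hat f$ is the output of the last completed round. We assume throughout that $2^{(\kappa+1)d}\le m\le n$ and that $m$ is finite, so the first round is completed.

The running time is $O(m)$ when arithmetic, access to an observation and a random draw have unit cost. To see this, note that polynomial moments can be merged from children to parents. Dynamic programming therefore solves step 1 and tests (6) in time proportional to the number of points read, as in [9]. A cube has $O(m_Q)$ pairs $(l,i)$, and for each pair the selected cubes can be listed by drawing geometric waiting times.

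## 4 The Function Classes $\mathcal F$

**Definition 1** *Let $0\le\alpha_1<\alpha\le D$, $0\le\gamma<d$, $M_1,M_2,M_3\ge0$ and $\nu\ge\min(2,D)$, and fix a level $j_0$. For $u\in\{0,\dots,2^j-1\}^d$, put $E_{ju}=2^{-j}(u+[0,\nu]^d)\cap[0,1]^d$. A measurable function $f$ belongs to $\mathcal F=\mathcal F(\alpha_1,\alpha,\gamma,M_1,M_2,M_3,D,\nu)$ if, at every level $j\ge j_0$, one can mark at most $M_32^{j\gamma}$ indices as bad so that*

- $b(E_{ju})\le M_12^{-j\alpha_1}$ *when $u$ is bad;*
- $b(E_{ju})\le M_22^{-j\alpha}$ *otherwise.*

The cube $2^{-j}(u+[0,1]^d)$ is called bad when $u$ is.

**Remark 1:** For $d=1$ these are the classes of [5], with the restriction $\gamma<\gamma_1$ removed. In [5] the polynomial must also interpolate $f$ at the left endpoint. This changes $M_1$ and $M_2$ by a factor of at most two and affects none of our results.

**Remark 2:** The quantity $b([0,1]^d)$ is bounded on $\mathcal F$. At level $j_0$, the polynomials of two neighbouring indices differ by a bounded amount on a common cube, or at a common point if $D=1$. They therefore differ by a bounded amount on $[0,1]^d$, and there are finitely many indices.

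## 5 Optimality Of The BlockProbe Procedure

### 5.1 Global Estimation

The first result applies to an individual function. For a tree $T$ and $0<\theta\le1$, define

$$B=\sum_{R\text{ leaf of }T}|R|\,b(R)^2,\qquad W=\sum_{Q\in T}|Q|^{1/2}2^{\theta h(Q)},\qquad V=\sum_{Q\in T}(1+h(Q)).$$

**Theorem 1** *Let $f$ be measurable with $b([0,1]^d)\le M\epsilon$. For every tree $T$ and every $0<\theta\le1$, the BlockProbe estimator with budget $m$ satisfies*

$$E\|\hat f-f\|_2^2\le K\Big(B+\frac{\epsilon^2W^2}{m}+\frac{\epsilon^2V}{n}\Big),$$

*where $K$ depends only on $d,D,\theta$ and $M$.*

An oracle that knew $T$ and took $t_R$ readings in each leaf would have variance of order $\epsilon^2\sum|R|/t_R$. The best allocation gives $\epsilon^2(\sum|R|^{1/2})^2/m$. The middle term above has this form, with extra weights that pay for finding the tree. Over $\mathcal F$ these weights cost only a constant.

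**Theorem 2** *For every class $\mathcal F$ of Definition 1 there is a constant $K$, independent of $m$ and $n$, such that*

$$\sup_{f\in\mathcal F}E\|\hat f-f\|_2^2\le K\rho(m,n).$$

### 5.2 Lower Bounds

Let $R(\mathcal F,m,n)$ be the minimax risk among all procedures with budget $m$, with no limit on computation. Let $R_0(\mathcal F,m,n)$ be the minimax risk when the points to be read must be chosen, possibly at random, before any value is seen.

**Theorem 3** *Let $M_1,M_2,M_3>0$, and suppose that*

$$d=1,\qquad\text{or}\qquad\gamma\le\gamma_1,\qquad\text{or}\qquad\gamma\ge d-1+(\alpha_1-D+1)_+. \tag{7}$$

*Then, uniformly in $m\le n$,*

$$R(\mathcal F,m,n)\asymp\rho(m,n),\qquad R_0(\mathcal F,m,n)\asymp\rho(m,m).$$

We do not claim that $\rho(m,n)$ is optimal when (7) fails. Comparing the exponents in (2) gives the following.

**Corollary 1** *Assume the conditions of Theorem 3.*

*(i) Nonsequential procedures can attain the rate $m^{-2\alpha/(d+2\alpha)}$ if and only if $\gamma\le\gamma_1$.*

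*(ii) If $n\ge m^2$ and $\gamma\le\gamma_2$, BlockProbe attains this rate. If $\gamma>\gamma_2$, no procedure attains it, whatever $n$ is.*

*(iii) If $\gamma>\gamma_1$ and $n<\infty$, the minimax rate with all the data is $n^{-\beta/(d+2\alpha_1)}$. BlockProbe attains it with $m\asymp n^\omega$, where*

$$\omega=\max\Big\{\frac{\gamma+2\alpha_1}{d+2\alpha_1},\ \frac{\beta(d+2\alpha)}{2\alpha(d+2\alpha_1)}\Big\}<1,$$

*and no procedure attains it with $m=o(n^\omega)$.*

For (ii), the first two terms of (2) coincide at $\gamma=\gamma_2$. At that value the third term is no larger when $n\ge m^2$, because $\gamma_2>d/2$. The last two terms increase with $\gamma$.

## 6 Examples

**Curves with many jumps.** Take $d=1$, $\alpha=2$ and $\alpha_1=0$. The theorem of [5] gives the rate $m^{-4/5}$ for $\gamma<1/5$. On a fine grid, *BlockProbe* gives it for $\gamma\le5/9$. At $\gamma=1/2$, the best nonsequential rate is $m^{-1/2}$, while *BlockProbe* has rate $m^{-4/5}+n^{-1/2}$. Thus about $n^{5/8}$ readings give the same rate as all $n$.

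**Piecewise smooth images.** Take $d\ge2$, $\alpha_1=0$ and $\gamma=d-1$, so that (7) holds. With suitable constants, $\mathcal F$ contains the bounded functions that are uniformly $\alpha$-Hölder away from a boundary covered by $O(\delta^{1-d})$ cubes of side $\delta$. The minimax rate over $\mathcal F$ under sequential design ($n=\infty$) is

$$m^{-2\alpha/(d+2\alpha)}+m^{-1/(d-1)}.$$

This matches the two lower bounds of [8]. It needs no cusp-free condition and no knowledge of $\alpha\le D$.

## 7 Proofs

We take $\epsilon=1$. The constants $C,c>0$ depend only on $d$ and $D$, and not on $A$. The constant $K$ may also depend on $A$ and on the parameters in the statement being proved. For a random variable $X$, write $\|X\|_{(q)}=(E|X|^q)^{1/q}$.

### 7.1 Proof of Theorem 1

We may assume that $T$ has no cube of level greater than $S-1-\kappa$. Cutting it at that level increases neither $W$ nor $V$, and increases $B$ by at most $CM^2V/n$.

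Draw the random selections in advance for every round and every cube. Fits and splitting decisions are then defined for all cubes down to the terminal level, visited or not, and each round is defined regardless of the budget. Different rounds need not be independent. Put

$$B_Q=\sum_{R\text{ leaf of }T}|R\cap Q|\,b(R)^2,\qquad V_Q=\sum_{P\in T,\ P\subseteq Q}(1+h(P)).$$

Over disjoint cubes these sum to at most $B$ and $V$. The next two lemmas concern a fixed round, and are proved in Section 7.2.

**Lemma 1** *There are random variables $\zeta_Q\ge0$ with $\|\zeta_Q\|_{(16)}\le K$ such that, whenever $Q$ is not split,*

$$\int_Q(\hat g_Q-f)^2\le K(B_Q+V_Q/n)+\tau_Q2^{\theta h(Q)}\zeta_Q.$$

**Lemma 2** *For any random variables $\eta_Q\ge0$ with $\|\eta_Q\|_{(8)}\le1$,*

$$\Big\|\sum_{Q\text{ visited}}\tau_Q2^{\theta h(Q)}\eta_Q\Big\|_{(4)}\le K(\lambda W+B).$$

By these lemmas, the loss of round $k$ is at most $K(B+V/n)+Y_k$, where

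$$Y_k=\sum_{Q\text{ visited}}\tau_Q2^{\theta h(Q)}\zeta_Q,\qquad\|Y_k\|_{(4)}\le K(\lambda_kW+B). \tag{8}$$

We next bound the number $X_k$ of readings in round $k$. A probe at depth $l$ reads $m_Q2^{(i-l)d}\le m_Q$ points. The expected number of points read by all the probes of $Q$ is at most

$$\sum_{l\ge0}4(l+1)\,(l+1)^{-3}m_Q\le Cm_Q.$$

This number is a sum of independent variables in $[0,m_Q]$, so its eighth moment is at most $Cm_Q^8$. Lemma 2 and (5) give

$$\|X_k\|_{(4)}\le K\Big(\frac W{\lambda_k}+\frac B{\lambda_k^2}\Big),\qquad\sum_{Q\text{ visited}}\tau_Q\le\lambda_k^2X_k. \tag{9}$$

Let $\hat k$ be the last completed round, and put

$$e_*=B+W^2/m,\qquad\lambda_*=W/m+\sqrt{B/m}.$$

Then $\lambda_*W+B\le2e_*$ and $\lambda_*^2m\le2e_*$. It remains to show that $EY_{\hat k}\le Ke_*$.

*The round $k=S-1$, if $n<\infty$.* Here $\lambda_k=2^d/n$. Since $W\ge1$ and $m\le n$, (8) gives $EY_k\le Ke_*$.

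*Rounds $k<S-1$ with $t_k=\lambda_k/\lambda_*>1$.* If $\hat k=k$, then $\sum_{k'\le k+1}X_{k'}>m$. By (9), this sum has $\|\cdot\|_{(4)}$-norm at most $Km/t_k$. Hence $P(\hat k=k)\le Kt_k^{-4}$. By (8) and the Cauchy–Schwarz inequality,

$$E\,Y_k1\{\hat k=k\}\le Kt_ke_*\cdot t_k^{-2}.$$

These terms form a geometric series with sum at most $Ke_*$.

*Rounds with $\lambda_k\le\lambda_*$.* The cubes of $T$ contribute at most $K\lambda_kW$ to $EY_k$. If $\hat k=k$, then $X_k\le m$. By (9) and the Cauchy–Schwarz inequality, the other cubes then contribute at most

$$(\lambda_k^2m)^{1/2}\Big(\sum_{Q\text{ visited}}\tau_Q\zeta_Q^2\Big)^{1/2}.$$

Lemma 2, applied to a multiple of $\zeta_Q^2$, bounds the expectation of this by $K\lambda_k\sqrt{me_*}$. The sum over these rounds is at most $K\lambda_*(W+\sqrt{me_*})\le Ke_*$. ∎

### 7.2 Proofs of the Lemmas

We begin with two bounds on the noise. Let $\xi_Q=\|\Pi_{\{Q\}}z\|_{Q,s(j)}$, whose square is $\chi^2$ with $D^d$ degrees of freedom. By (4), the least squares polynomial satisfies

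$$\sup_Q|\hat g_Q-f|\le C\big(b(Q)+\xi_Q/\sqrt{m_Q}\big)\le K(1+\xi_Q). \tag{10}$$

For a cube $I$ and a grid level $s$, let

$$\Xi_{I,s}=\max_{\mathcal P}\big(\|\Pi_{\mathcal P}z\|_{I,s}^2-A|\mathcal P|/8\big)_+,$$

the maximum being over $s$-admissible partitions of $I$. Since $E\exp(\chi_q^2/4)=2^{q/2}$, for large $A$ and all $x\ge0$,

$$P(\Xi_{I,s}>x)\le\sum_{p\ge1}4^p\,2^{D^dp/2}e^{-Ap/32}e^{-x/4}\le e^{-x/4}. \tag{11}$$

**Proof of Lemma 1:** Let $g^\circ$ be the piecewise polynomial that is a best uniform approximation of $f$ on each leaf of $T$. Write $s=s(j)$, $\tau=\tau_Q$, $\xi=\xi_Q$ and $H=h(Q)$.

*Terminal cubes.* If $s=j+\kappa$, only the trivial partition is admissible and $|Q|=2^{\kappa d}\tau$. So (10) gives the result.

If $s=S-1$, let $\hat{\mathcal P}$ be the selected partition. Let $\mathcal P^\circ$ be the partition of $Q$ induced by the leaves of $T$; it is admissible and $|\mathcal P^\circ|\le1+V_Q$. The difference $\Delta=\hat g_Q-g^\circ$ is piecewise polynomial on the common refinement $\mathcal P'$, and $|\mathcal P'|\le|\hat{\mathcal P}|+|\mathcal P^\circ|$. In the norm $\|\cdot\|_{Q,s}$, minimality gives

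$$\begin{aligned}
\|\Delta\|^2&\le2\langle z+f-g^\circ,\Delta\rangle+A(|\mathcal P^\circ|-|\hat{\mathcal P}|)\\
&\le\tfrac12\|\Delta\|^2+4\|\Pi_{\mathcal P'}z\|^2+4\|f-g^\circ\|^2+A(|\mathcal P^\circ|-|\hat{\mathcal P}|).
\end{aligned}$$

Hence $\|\Delta\|^2\le8\Xi_{Q,s}+8B_Q/\tau+4A|\mathcal P^\circ|$. The result follows from (4), (11) and $\tau=2^d/n$.

*Two simple nonterminal cases.* If $H=0$, then $Q$ lies in a leaf of $T$, and (10) bounds the error by $C(B_Q+\tau\xi^2)$. If $H>\sqrt{m_Q}$, then (10) bounds it by $K\tau m_Q(1+\xi)^2\le K\tau H^2(1+\xi)^2$. Both bounds have the required form.

*The main case: $Q$ is nonterminal and $1\le H\le\sqrt{m_Q}$.* Put $\sigma=\lfloor\theta H/(2d)\rfloor<H$. The maximal cubes $I\subseteq Q$ of $T$ with $h(I)\le\sigma$ partition $Q$. We call them *blocks*. Let $l_I\le H$ be the depth of $I$ below $Q$, and let $\mathcal P_I$ be its partition into leaves of $T$, so that $|\mathcal P_I|\le2^{\sigma d}$. The parent of a block has height greater than $\theta H/(2d)$, and it has $2^d$ children. Therefore

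$$\sum_I(|\mathcal P_I|+l_I)\le KV_Q. \tag{12}$$

Condition on the noise on $G_s$. This fixes $\hat g_Q$ and $\xi$. The probes use other grids, because $i\ne0$. With a large constant $K_1$, put

$$E_I=\int_I(f-\hat g_Q)^2,\qquad\Gamma=K_1(H+1)2^{\sigma d}(1+\xi)^2.$$

Call a block *visible* if

$$E_I\ge K_1\Big(B_I+\frac{|\mathcal P_I|+l_I}{n}\Big)+4^d\,\Gamma\tau\frac{|I|}{|Q|}. \tag{13}$$

By (12), the blocks that are not visible have total error at most

$$K(B_Q+V_Q/n)+4^d\Gamma\tau. \tag{14}$$

Fix a visible block $I$ and write $l=l_I$. Call an integer $s'\le S-1$ *sufficient* if $2^{s'd}E_I\ge\Gamma$ or $s'=S-1$.

For sufficient $s'$, the partition $\mathcal P_I$ is $s'$-admissible. When $s'=S-1$ this holds because $T$ was cut. Otherwise (10) gives $E_I\le K|I|(1+\xi)^2$, so $2^{s'd}|I|\ge2^{(\sigma+\kappa)d}$ for large $K_1$.

The function $g^\circ-\hat g_Q$ lies in the range of $\Pi_{\mathcal P_I}$. Hence, by (4), the vector $v=\Pi_{\mathcal P_I}(f-\hat g_Q)$ satisfies

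$$\|v\|_{I,s'}\ge2^{s'd/2}\big(c\sqrt{E_I}-C\sqrt{B_I}\big).$$

For large $K_1$, (13) and sufficiency then give

$$\|v\|_{I,s'}^2\ge c\,2^{s'd}E_I\ge4A(|\mathcal P_I|+l).$$

A selected probe of $I$ on $G_{s'}$ can thus stay silent only if the noise in the direction of $v$ is at most $-\|v\|_{I,s'}/2$. This has probability at most

$$\tfrac12\exp(-c\,2^{s'd}E_I). \tag{15}$$

We now choose one probe for $I$. Let $i_0$ be the largest negative integer with $2^{i_0d}\le(l+1)^{-3}$. Then $i_0\ge-3(l+1)$ and $2^{i_0d}\ge2^{-d}(l+1)^{-3}$. Let $i$ be the least nonzero integer $i\ge i_0$ for which $s+i$ is sufficient. It exists because $s<S-1$ and $E_I>0$.

- If $i=i_0$, the probe $(I,i)$ is selected with probability one, and $2^{(s+i)d}E_I\ge cE_I/(\tau(H+1)^3)$.
- If $i>i_0$, minimality gives $2^{(s+i)d}E_I\le4^d\Gamma$. By (13), $2^{-id}\ge E_I/(4^d\Gamma\tau)\ge2^{-ld}$. So $i\le l$, and $(I,i)$ is one of the probes of step 3. It is selected with probability $2^{-id}(l+1)^{-3}\ge cE_I/(\Gamma\tau(H+1)^3)$.

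Put $U=\Gamma\tau(H+1)^3$. In both cases, (15) shows that this probe fails to split $Q$ with probability at most $\exp(-cE_I/U)$.

Different blocks use disjoint observations and independent selections. If $E_*$ is the total error of the visible blocks, the conditional probability that $Q$ is not split is therefore at most $\exp(-cE_*/U)$. It follows that $(E_*/U)1\{Q\text{ not split}\}$ has conditional sixteenth moment at most $\sup_{x\ge0}x^{16}e^{-cx}\le C$. Finally,

$$\Gamma\tau\le U\le K\tau2^{\theta H}(1+\xi)^2.$$

Together with (14), this proves the lemma. ∎

**Proof of Lemma 2:** Call $Q$ *quiet* if $m_Qb(Q)^2\le1$, using the formulas for $m_Q$ and $\tau_Q$ at all levels. Descendants of quiet cubes are quiet, and all sufficiently small cubes are quiet. Enlarge $T$ to a finite tree $T'$ by splitting leaves until all of them are quiet.

Inside a leaf $R$ of $T$, the values $\tau_Q$ at one level sum to $|R|/m_Q$. A cube at that level is split only if $1/m_Q<b(R)^2$. Since $m_Q$ decreases by the factor $2^d$ every two levels,

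$$\sum_{Q\in T'\setminus T}\tau_Q\le CB,\qquad\sum_{Q\in T'}\tau_Q2^{\theta h(Q)}\le\lambda W+CB. \tag{16}$$

Here the heights still refer to $T$.

We claim that for large $A$ and any chain of $L$ quiet nonterminal cubes, each the parent of the next,

$$P(\text{the procedure splits all }L\text{ cubes})\le2^{-16dL}. \tag{17}$$

Let $Q$ be quiet. A probe reads at most $m_Q$ points, so (10) gives $\|f-\hat g_Q\|_{I,s+i}\le C(1+\xi_Q)$. If a probe of depth $l$ fires, then by (6) either

$$C(1+\xi_Q)>\tfrac12\sqrt{A(l+1)},$$

or $\Xi_{I,s+i}>A(l+1)/8$ for one of at most $4(l+1)2^{ld}$ pairs $(I,i)$. Call the union of these events $\mathcal E(Q,l)$. By (11), its probability is at most $e^{-cA(l+1)}$ for large $A$. It depends only on the noise on the grids whose levels lie in

$$[\,s(j)-3(l+1),\ s(j)+3(l+1)\,]. \tag{18}$$

If the whole chain is split, each of its cubes $Q$ has a depth $l_Q$ for which $\mathcal E(Q,l_Q)$ occurs. The union of the corresponding intervals (18) has length at least $L/2$. Choosing disjoint intervals greedily, longest first, gives a subfamily of total length at least $L/6$. On this subfamily $\sum(l_Q+1)\ge L/36$.

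For a prescribed subfamily with prescribed depths and disjoint intervals, the events are independent, because the grids are disjoint. Summing over all such prescriptions bounds the probability in (17) by

$$e^{-cAL/72}\Big(1+\sum_{l\ge0}e^{-cA(l+1)/2}\Big)^L.$$

This proves (17) for large $A$.

A cube $Q$ lying $L\ge1$ levels below a leaf $R$ of $T'$ is visited only if such a chain is split. By Hölder's inequality, $\|\eta_Q1\{Q\text{ visited}\}\|_{(4)}\le2^{-2dL}$. There are $2^{dL}$ such cubes, each with $\tau_Q\le\tau_R$ and $h(Q)=0$. Minkowski's inequality and (16) finish the proof. ∎

### 7.3 Proof of Theorem 2

Choose integers $J_0\ge j_0$ and $J_1\ge0$ with

$$2^{J_0}\asymp m^{1/(d+2\alpha)},\qquad2^{J_1}\asymp\min\{m^{1/(\gamma+2\alpha_1)},\ n^{1/(d+2\alpha_1)},\ m^{1/\beta}\},$$

omitting the first entry if $\gamma=\alpha_1=0$. Then $J_1\le K(J_0+1)$ and $2^{-J_1\beta}\le K\rho(m,n)$.

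Build $T$ by splitting every cube of level less than $J_0$, and then every bad cube of the tree whose level lies in $[J_0,J_1)$. Bad leaves occur only at level $\max(J_0,J_1)$, so

$$B\le K(2^{-2J_0\alpha}+2^{-J_1\beta})\le K\rho(m,n).$$

The cubes of $T$ fall into three groups. We take $\theta$ small, depending only on the class.

(a) Cubes of level $j\le J_0$ with height $J_0-j$. There are at most $2^{jd}$ at level $j$. For $\theta<d/2$, they contribute at most $K2^{J_0d/2}$ to $W$ and $K2^{J_0d}$ to $V$.

(b) The other cubes of level $j\le J_0$. Each contains a bad cube of level $J_0$ and has height at most $J_1$. Their number at level $j$ is at most $\min(2^{jd},M_32^{J_0\gamma})$. They contribute at most $K(J_0+1)2^{J_0\gamma/2+\theta J_1}$ to $W$ and $K(J_0+1)^22^{J_0\gamma}$ to $V$. Since $\gamma<d$, these are absorbed by the bounds in (a) for small $\theta$.

(c) Cubes of level $J_0<j\le J_1$. There are at most $K2^{j\gamma}$ at level $j$, with height at most $J_1-j$. If $\gamma>d/2$ and $\theta<\gamma-d/2$, they contribute at most $K2^{J_1(\gamma-d/2)}$ to $W$. If $\gamma\le d/2$, they contribute at most $KJ_12^{\theta J_1}$, which is absorbed by (a). Their contribution to $V$ is at most $K(2^{J_1\gamma}+J_1^2)$.

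Using $m\le n$, we obtain

$$\frac{W^2}m+\frac Vn\le K\Big(\frac{2^{J_0d}}m+\frac{2^{J_1(2\gamma-d)}}m+\frac{2^{J_1\gamma}}n\Big).$$

The first term is of order $m^{-2\alpha/(d+2\alpha)}$. The other two sum to

$$2^{-J_1\beta}\Big(\frac{2^{J_1(\gamma+2\alpha_1)}}m+\frac{2^{J_1(d+2\alpha_1)}}n\Big)\le K2^{-J_1\beta}.$$

Theorem 1 and Remark 2 complete the proof. ∎

### 7.4 Proof of Theorem 3

The upper bound for $R$ is Theorem 2. For $R_0$, read a regular subgrid of size of order $m$ and apply Theorem 2 to it. We turn to the lower bounds.

**Reduction to testing.** Let $\psi$ be supported in $(0,1)^d$, with $|\psi|\le1$ and $\|\psi\|_2>0$. Let $\psi_1,\dots,\psi_N$ be its rescaled copies on distinct dyadic cubes of side $\delta=2^{-J}$. Put

$$f_v=a\sum_{p=1}^Nv_p\psi_p,\qquad v\in\{0,1\}^N.$$

Let $N_p$ be the number of distinct points that a procedure reads inside the $p$th cube. By the chain rule, the Kullback–Leibler divergence from the law of its readings under $f_v$ to the law with $v_p$ flipped is at most $a^2E_vN_p/2$. Let $\bar N$ be the average of $E_vN_p$ over $p$ and $v$. By the inequalities of Pinsker and Jensen, the average total variation distance between these laws is at most $a\bar N^{1/2}/2$. Averaging the two-point bound on each cube, as in Assouad's lemma, gives

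$$\max_vE_v\|\hat f-f_v\|_2^2\ge\tfrac1{16}\|\psi\|_2^2\,N\delta^da^2\qquad\text{whenever }a^2\bar N\le1. \tag{19}$$

We always have $\bar N\le m/N$. All the cubes will lie in a fixed interior dyadic cube $Q_0$ of level $j_1\le J$, and $c_0>0$ will be a small constant.

**The smooth term.** Take $\psi\in C^\infty$, all the subcubes of $Q_0$ of side $\delta\asymp m^{-1/(d+2\alpha)}$, and $a=c_0\delta^\alpha$. The functions $f_v$ have $\alpha$-Hölder norm at most $Kc_0$. By Taylor's theorem they belong to $\mathcal F$, with no bad indices. Also $a^2m/N\le1$, so (19) gives a lower bound of order $m^{-2\alpha/(d+2\alpha)}$.

If $\gamma\le\gamma_1$, this is the order of both $\rho(m,n)$ and $\rho(m,m)$, and we are done. Assume $\gamma>\gamma_1$ from now on. The last condition in (7) then holds even when $d=1$, since in that case

$$\gamma>\frac{1+2\alpha_1}{1+2D}=1-\frac{2(D-\alpha_1)}{1+2D}\ge(\alpha_1-D+1)_+.$$

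Thus $\gamma'=\gamma-d+1$ lies in $[0,1)$, and $\alpha_1\le D-1+\gamma'$.

**A singular bump.** Let $\mu$ be the law of a number in $[0,1]$ with independent binary digits. The $i$th digit is a fair coin toss if $\lfloor\gamma'i\rfloor>\lfloor\gamma'(i-1)\rfloor$, and is zero otherwise. For $0<u\le1$, intervals of length $u$ have mass at most $Ku^{\gamma'}$, and $Ku^{-\gamma'}$ of them cover the support.

Convolve $\mu$ with $D$ copies of $1_{[0,1)}$. After an affine change of variable, this gives a nonzero function $w$ supported in $(0,1)$ with $0\le w\le1$. Its $D$th distributional derivative is a finite linear combination of affine images of $\mu$. Hence $w$ is a polynomial on every interval that avoids their supports. Moreover, $w^{(D-1)}$ oscillates by at most $Ku^{\gamma'}$ on an interval of length $u\le1$. On such an interval, $w$ is therefore within $Ku^{D-1+\gamma'}\le Ku^{\alpha_1}$ of a polynomial.

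Put $\psi(x)=w(x_1)\cdots w(x_d)$. On any cube of side $u$, it is within $Ku^{\alpha_1}$ of a polynomial. For $i\ge0$, it is exactly a polynomial on all but $K2^{i(d-1+\gamma')}=K2^{i\gamma}$ of the $\nu$-enlarged cubes of level $i$.

**Placing the bumps.** A subcube of $Q_0$ of level $J$ is specified by $d$ binary digits in each of $J-j_1$ generations. Declare some digits free, in such a way that the first $i$ generations contain $\lfloor\gamma i\rfloor$ free digits for each $i$. Give the others fixed values. This produces $N\asymp\delta^{-\gamma}$ cubes. Take $a=c_0\delta^{\alpha_1}$.

We check that every $f_v$ lies in $\mathcal F$.

- For $j_1<j\le J$, at most $K2^{(j-j_1)\gamma}$ sets $E_{ju}$ meet the chosen cubes. On these, $b(E_{ju})\le a\le c_02^{-j\alpha_1}$. On the others $f_v$ vanishes.
- For $j>J$, the function $f_v$ is a polynomial on all but $KN2^{(j-J)\gamma}\le K2^{(j-j_1)\gamma}$ of the sets $E_{ju}$. Each set meets boundedly many bumps, so $b(E_{ju})\le Kc_02^{-j\alpha_1}$.
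- For $j\le j_1$, we have $b(E_{ju})\le c_0$, so no bad index is needed if $c_0\le M_22^{-j_1\alpha}$.

The constants $K$ in this list do not depend on $j_1$. Since $\gamma>0$, we can first choose $j_1$ with $K2^{-j_1\gamma}\le M_3$, and then choose $c_0$ small.

**Sequential procedures.** Take

$$\delta\asymp\max\{m^{-1/(\gamma+2\alpha_1)},\ n^{-1/(d+2\alpha_1)}\}.$$

A cube of side $\delta$ contains at most $Kn\delta^d$ design points. Thus $\bar N\le K\min(m\delta^\gamma,n\delta^d)$, and $a^2\bar N\le1$ for small $c_0$. Inequality (19) gives a lower bound of order $\delta^\beta$, which is the order of the last two terms of (2).

**Nonsequential procedures.** Take $\delta\asymp m^{-1/(d+2\alpha_1)}$. As the fixed digits vary, the resulting families of cubes partition $Q_0$, and the number of families is of order $\delta^{\gamma-d}$. The law of the points read does not depend on $f$. Some family therefore receives at most $Km\delta^{d-\gamma}$ readings in expectation. For that family $\bar N\le Km\delta^d$, so $a^2\bar N\le1$ for small $c_0$. Inequality (19) gives a lower bound of order $m^{-\beta/(d+2\alpha_1)}$. Together with the smooth term, this is of order $\rho(m,m)$. ∎

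## References

[1] Arias-Castro, E., Candès, E.J. & Davenport, M.A. (2013). On the Fundamental Limits of Adaptive Sensing. *IEEE Trans. Inform. Theory* **59**, 472–481.

[2] Berman, P., Raskhodnikova, S. & Yaroslavtsev, G. (2014). $L_p$-Testing. *Proc. 46th ACM Symposium on Theory of Computing.*

[3] Birgé, L. & Massart, P. (2001). Gaussian Model Selection. *J. Eur. Math. Soc.* **3**, 203–268.

[4] Bull, A.D. (2013). Spatially-Adaptive Sensing in Nonparametric Regression. *Ann. Statist.* **41**, 41–62.

[5] Cai, T.T. (1996). Minimax Wavelet Estimation Via Block Thresholding. Technical Report 96-41, Department of Statistics, Purdue University.

[6] Cai, T.T. (1999). Adaptive Wavelet Estimation: A Block Thresholding and Oracle Inequality Approach. *Ann. Statist.* **27**, 898–924.

[7] Cai, T.T. & Zhou, H.H. (2009). A Data-Driven Block Thresholding Approach to Wavelet Estimation. *Ann. Statist.* **37**, 569–595.

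[8] Castro, R., Willett, R. & Nowak, R. (2005). Faster Rates in Regression via Active Learning. *Advances in Neural Information Processing Systems* **18**.

[9] Donoho, D.L. (1997). CART and Best-Ortho-Basis: A Connection. *Ann. Statist.* **25**, 1870–1911.

[10] Hall, P., Kerkyacharian, G. & Picard, D. (1999). On the Minimax Optimality of Block Thresholded Wavelet Estimators. *Statist. Sinica* **9**, 33–49.

[11] Hall, P. & Molchanov, I. (2003). Sequential Methods for Design-Adaptive Estimation of Discontinuities in Regression Curves and Surfaces. *Ann. Statist.* **31**, 921–941.

[12] Korostelev, A. (1999). On Minimax Rates of Convergence in Image Models under Sequential Design. *Statist. Probab. Lett.* **43**, 369–375.

[13] Neyman, J. (1934). On the Two Different Aspects of the Representative Method. *J. Roy. Statist. Soc.* **97**, 558–625.

[14] Zhang, C.-H. (2005). General Empirical Bayes Wavelet Methods and Exactly Adaptive Minimax Estimation. *Ann. Statist.* **33**, 54–100.
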